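\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\mult}{{\rm mult}}

\title{\bf Bayesian nonparametric modeling of bounded data with zeros: a sharp threshold for inconsistency and a near-minimax remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large-sample behavior of random Bernstein polynomial models for compositional and interval-bounded data when a positive fraction of the observations lies on the boundary. The posterior recovers the density of the interior observations if and only if an explicit index is smaller than one. With Poisson priors on the degrees, any positive proportion of zeros in a three-part composition violates this condition. Moreover, the degrees of the variables without zeros then stay bounded, so the posterior is not even weakly consistent for their non-polynomial marginal distributions. This happens even if those variables are independent of the composition. A variational formula describes the growth of the degrees and reveals a second transition, beyond which the posterior densities become asymptotically singular. Finally, we show that lowering the Dirichlet kernel parameters by one removes these failures. The modified model is consistent in total variation for every pattern of zeros, and it adapts to every H\"older smoothness at the minimax rate, up to a logarithmic factor.
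\end{abstract}

\section{Introduction}

Bounded measurements often attain their bounds. A diet may lack a nutrient, a subject may record no physical activity, and a survey variable may be top-coded. We call all such values \emph{zeros}. They are a central difficulty in compositional data analysis, because the log-ratio methods of \citet{ait} are undefined on the boundary of the simplex; see \citet{tang} for a recent comparison of the available remedies.

Random Bernstein polynomials appear to avoid this difficulty. They were introduced on the interval by \citet{pet}, and were extended to compositions by \citet{bjq} and \citet{wbj}. \citet{liu} used them to model several compositional and interval-bounded variables jointly, with one random degree for each block of variables. The resulting densities are positive polynomials on the closed sample space, so the model can be fitted to data with zeros without any adjustment. However, the consistency theorems of \citet{pw}, \citet{bjq} and \citet{liu} assume that zeros have probability zero.

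We show that the outcome of such a fit is governed by a single index $\Lambda$. For Poisson or negative binomial degrees, $\Lambda$ is half the total dimension of the blocks in which zeros occur. If $\Lambda<1$, the posterior is consistent. If $\Lambda\ge1$, it misses the interior density on every open set of positive probability, however rare the zeros are. In addition, the blocks compete for a fixed amount of resolution, which goes to those with the most zeros per dimension. When zeros are not too frequent, the blocks that lose this competition keep a bounded degree, and the posterior is inconsistent even for their distribution functions. We then modify the kernel so that zeros are modeled correctly, and obtain adaptive, nearly minimax rates.

Full support has long been known not to guarantee consistency \citep{fd,df,bsw}; see also \citet{lin}. \citet{fs} showed that samples of probability zero under a continuous model can have severe effects on parametric Bayesian inference. \citet{wade} described how some variables can dominate the clustering in a joint Dirichlet process (DP) mixture. We are not aware of an earlier consistency threshold for zeros, or of a proof that zeros in one variable can stop a DP mixture from learning the distribution of another.

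Section \ref{s:back} recalls the model. Section \ref{s:main} describes its posterior in the presence of zeros, and Section \ref{s:fix} presents the modified model. Section \ref{s:ill} works out three examples, and Section \ref{s:end} discusses the scope of the results. All proofs are in the supplementary material.

\section{Random Bernstein polynomials}\label{s:back}

Let $S_s=\{x\in[0,1]^s:\sum_{a=1}^s x_a\le1\}$. The \emph{parts} of $x\in S_s$ are $x_1,\ldots,x_s$ and $x_0=1-\sum_{a\ge1}x_a$. The sample space is $\Delta=\Delta_1\times\cdots\times\Delta_L$, where each \emph{block} $\Delta_l$ is either $S_{d_l}$ or $[0,1]^{d_l}=S_1^{d_l}$, and $d=\sum_ld_l$. Thus $\Delta$ is a product of simplices $S_{s_b}$, which we call \emph{factors}.

Block $l$ has a degree $k_l\in\{1,2,\ldots\}$, and $k_b$ denotes the degree of the block that contains factor $b$. Given $k=(k_1,\ldots,k_L)$, a \emph{label} $j\in\cJ_k$ assigns a nonnegative integer to each part, with sum $k_b-1$ over factor $b$. Write $(y)_r=y(y+1)\cdots(y+r-1)$ and
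\[
P_k(j\mid x)=\prod_b\mult(j_b\mid k_b-1,x_b),\qquad D_k=\prod_b(k_b)_{s_b},
\]
where $\mult$ is the multinomial probability mass function. Then $D_kP_k(j\mid\cdot)$ is the density of $\bigotimes_b{\rm Dir}(j_b+1)$. A \emph{Bernstein density} is a mixture
\begin{equation}\label{e:g}
g(x)=g_{k,w}(x)=D_k\sum_{j\in\cJ_k}w_jP_k(j\mid x).
\end{equation}

\begin{defn}[\citealp{liu}]\label{d:prior}
The Dirichlet multivariate Bernstein polynomial process (DMBPP) is the random density \eqref{e:g} with $w_j=F(A_{k,j})$. Here $F\sim{\rm DP}(M_0,F_0)$ and $k_l\sim p_l$, $l=1,\ldots,L$, are independent, and $A_{k,j}$ is the set of $x\in\Delta$ with $j_a<k_bx_a\le j_a+1$ for $a=1,\ldots,s_b$ in every factor $b$.
\end{defn}

For a simplex block, our $k_l$ is the quantity $k_l-d_l+1$ of \citet{liu}. We write $p(k)=\prod_lp_l(k_l)$. Given observations $X_1,\ldots,X_n\in\Delta$, the posterior $\Pi_n$ is obtained by reweighting the prior $\Pi$ by $\prod_ig(X_i)$. Under the assumptions below, this is the unique version of the posterior that is continuous in the data on $\Delta^n$.

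A kernel has width of order $k_l^{-1/2}$ in block $l$. The number of kernels needed to cover $\Delta$ is therefore of the order of the \emph{resolution}
\[
R=R(k)=\prod_lk_l^{d_l/2}.
\]

\section{The posterior distribution in the presence of zeros}\label{s:main}

\subsection{Definitions}

A zero of $x\in\Delta$ is a vanishing part. For an interval-bounded variable, both endpoints count as zeros. The patterns of zeros partition $\Delta$ into relatively open \emph{faces} $\phi$, one of which is the interior $\Delta^\circ$. Let $\phi(x)$ be the face containing $x$, and let $\zeta_l(\phi)$ be the number of zeros of $\phi$ in block $l$. Let $\nu$ be the sum of the Lebesgue measures of the faces. On each face we use the coordinates obtained by dropping one nonzero part per factor, and each vertex has mass one. We assume the following.

\begin{itemize}
\item[(A1)] The $X_i$ are i.i.d.\ from $G_0$, which has a bounded density $f$ with respect to $\nu$, and $\pi_\circ=G_0(\Delta^\circ)>0$.
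\item[(A2)] $M_0>0$ is fixed, and $F_0$ has a Lebesgue density bounded away from $0$ and $\infty$.
\item[(A3)] Each $p_l$ is positive, and $-\log p_l(k)\asymp k^{\tau_l}(\log k)^{\sigma_l}$ as $k\to\infty$, with $\tau_l>0$ and $0\le\sigma_l\le1$.
\end{itemize}
Shifted or truncated Poisson and negative binomial distributions satisfy (A3) with $\tau_l=1$.

Put $\pi_\phi=G_0(\phi)$, and let $z_l=\sum_\phi\pi_\phi\zeta_l(\phi)$ be the expected number of zeros in block $l$. Define
\[
\cZ=\{l:z_l>0\},\qquad \Lambda=\sum_{l\in\cZ}\frac{d_l}{2\tau_l}.
\]
All limits of posterior probabilities are in $G_0$-probability.

A Lebesgue density cannot approach $G_0$ in total variation if zeros occur. It can, however, place the boundary mass in a thin layer and be accurate elsewhere. This leads to two attainable requirements. The posterior is \emph{weakly consistent} if $\Pi_n(W)\to1$ for every weak neighborhood $W$ of $G_0$. It is \emph{consistent in the interior} if $\Pi_n(\int_U|g-f|\,dx>\epsilon)\to0$ for every compact $U\subset\Delta^\circ$ and every $\epsilon>0$. Every $G_0$ belongs to the weak support of the prior.

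\subsection{Properties}

\subsubsection{The consistency threshold}

Our first result, proved in Section \ref{p:thr}, characterizes consistency in the interior.

\begin{theorem}\label{t:thr}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $\Lambda<1$, the posterior is weakly consistent and consistent in the interior.
\item[(ii)] If $\Lambda\ge1$, then for every open $O\subset\Delta^\circ$ with $G_0(O)>0$ there is $\epsilon>0$ such that $\Pi_n(\int_O|g-f|\,dx>\epsilon)\to1$.
\end{itemize}
\end{theorem}

The threshold depends on which blocks contain zeros. It depends neither on their frequency nor on the smoothness of $f$. Tails of order $\exp(-\lambda k^{Ld})$, which \citet{liu} propose for their $L_1$ theorem, give $\Lambda<1$. Poisson priors, which they use in computation, give $\Lambda<1$ only if zeros are absent or confined to a single one-dimensional block.

\subsubsection{The growth of the degrees}

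For $\gamma\in[0,\infty)^L$, let $r_\phi(\gamma)=\frac12\sum_l\{d_l-\zeta_l(\phi)\}\gamma_l$, and write $r_\circ$ when $\phi=\Delta^\circ$. Define
\begin{equation}\label{e:Phi}
\Phi(\gamma)=\sum_{\phi:\,r_\phi(\gamma)\le1}\pi_\phi\sum_l\zeta_l(\phi)\gamma_l\;-\sum_{\phi:\,r_\phi(\gamma)>1}\pi_\phi .
\end{equation}
To interpret this function, take $k_l=n^{\gamma_l}$. About $n^{r_\phi(\gamma)}$ kernels are needed to cover $\phi$. When this number is below $n$, observations in $\phi$ form clusters, and each zero in block $l$ multiplies the likelihood by about $k_l$. When it is above $n$, each observation in $\phi$ needs its own atom, which costs a factor $1/n$.

The function $\Phi$ is upper semicontinuous, so its maximizers on $\prod_l[0,1/\tau_l]$ form a nonempty compact set $\Gamma$. The next result is proved in Section \ref{p:deg}.

\begin{theorem}\label{t:deg}
Assume (A1)--(A3), and put $\gamma(k)=(\log k_l/\log n)_{l\le L}$. Then $\Pi_n(\gamma(k)\in U)\to1$ for every open $U\supset\Gamma$.
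\end{theorem}

Since $r_\phi\le r_\circ$, we have
\begin{equation}\label{e:Phi2}
\Phi(\gamma)=\sum_lz_l\gamma_l\ \text{ if }r_\circ(\gamma)\le1,\qquad
\Phi(\gamma)\le\sum_lz_l\gamma_l-\pi_\circ\ \text{ if }r_\circ(\gamma)>1.
\end{equation}
If $\Lambda\le1$, every maximizer therefore has $r_\circ(\gamma)\le1$ and $\gamma_l=1/\tau_l$ for $l\in\cZ$. Thus, even in the consistent case, the growth of these degrees is set by the prior tails and not by the smoothness of $f$.

\subsubsection{The effect on the other variables}

We call $G_0$ \emph{subcritical} if $r_\circ\le1$ on $\Gamma$, and \emph{supercritical} if $r_\circ>1$ on $\Gamma$. By \eqref{e:Phi2} and $\Phi(0)=0$, it is subcritical whenever $\Lambda\le1$ or $\sum_lz_l/\tau_l<\pi_\circ$. In particular, all distributions with sufficiently rare zeros are subcritical. We say that block $l$ is \emph{dominated} if
\[
\sum_{m:\ z_m/d_m>z_l/d_l}\frac{d_m}{2\tau_m}\ge1 .
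\]
When $\Lambda\ge1$, every block without zeros is dominated. The next two results are proved in Section \ref{p:phase}.

\begin{theorem}\label{t:phase}
Assume (A1)--(A3) and $\Lambda\ge1$.
\begin{itemize}
\item[(i)] If $G_0$ is subcritical, there is a constant $C$ such that
\[
\Pi_n\Big(\frac{n}{C\log n}\le R\le\frac{Cn}{\log n},\ \text{ and }k_l\le C\text{ for every dominated block }l\Big)\to1.
\]
\item[(ii)] If $G_0$ is supercritical, then $\Pi_n(\int_\Delta\min\{g,1\}\,dx>\epsilon)\to0$ for every $\epsilon>0$.
\end{itemize}
\end{theorem}

Let $G$ be the distribution with density $g$, let a superscript $l$ denote the marginal on block $l$, and let $\rho$ metrize weak convergence.

\begin{corollary}\label{c:weak}
In case (i) of Theorem \ref{t:phase}, let $l$ be a dominated block such that $G_0^l$ does not have a polynomial Lebesgue density. There is $\epsilon>0$ with the following properties.
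\begin{itemize}
\item[(i)] $\Pi_n\{\rho(G^l,G_0^l)>\epsilon\}\to1$.
\item[(ii)] There are distributions $G_n$ with Bernstein densities such that, under i.i.d.\ sampling from $G_n$, $\Pi_n\{\rho(G^l,G_n^l)>\epsilon\}\to1$ in probability.
\end{itemize}
\end{corollary}

Part (ii) shows that exact zeros are not essential. Weak consistency fails to be uniform over the correctly specified model, although the empirical distribution is uniformly consistent.

\section{A class of random Bernstein polynomials for data with zeros}\label{s:fix}

\subsection{The prior model}

The failures above arise because a mass on a face is represented by a Lebesgue density whose height grows with the degree. We remove this effect by using ${\rm Dir}(j_b)$ in place of ${\rm Dir}(j_b+1)$. As usual, a part with Dirichlet parameter zero is identically zero.

\begin{defn}\label{d:fix}
Let $k$ and $w$ be as in Definition \ref{d:prior}, with each $p_l$ supported on $\{2,3,\ldots\}$. The face-adapted DMBPP is the random distribution
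\[
G^*=\sum_{j\in\cJ_k}w_j\bigotimes_b{\rm Dir}(j_b).
\]
Its density with respect to $\nu$ is denoted by $g^*$, and the posterior based on the likelihood $\prod_ig^*(X_i)$ by $\Pi_n^*$.
\end{defn}

These kernels are those of the approximation operator of \citet{gs}. Parametric Dirichlet models on the faces of a simplex appear in \citet{ts} and \citet{far}. Definition \ref{d:fix} uses a single DP for all faces and has no new hyperparameters.

\subsection{Properties}

The following result is proved in Section \ref{p:fix}.

\begin{theorem}\label{t:fix}
Assume (A1)--(A3), with $p_l$ positive on $\{2,3,\ldots\}$.
\begin{itemize}
\item[(i)] $\Pi_n^*(\|g^*-f\|_{L_1(\nu)}>\epsilon)\to0$ for every $\epsilon>0$.
\item[(ii)] Suppose that $\tau_l\le d/2$ for all $l$, and let $\beta>0$. Suppose that on each face $f$ either vanishes, or is bounded away from zero and is the restriction of a $\beta$-H\"older function. Then, for a sufficiently large constant $A$,
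\[
\Pi_n^*\big(\|g^*-f\|_{L_1(\nu)}>A\epsilon_n\big)\to0,\qquad
\epsilon_n=\Big\{\frac{(\log n)^{1+d/2}}{n}\Big\}^{\beta/(2\beta+d)}.
\]
\end{itemize}
\end{theorem}

The prior depends neither on $\beta$ nor on the patterns of zeros, and $n^{-\beta/(2\beta+d)}$ is the minimax rate already in the absence of zeros. Part (ii) covers Poisson and negative binomial degrees for every $d\ge2$. Total variation bounds pass to marginal distributions and, with a factor two, to the integrated $L_1$ error of conditional distributions.

For comparison, the rates of \citet{gho} and \citet{kv} for the Bernstein prior on $[0,1]$ are slower than minimax and require $\beta\le2$. \citet{rou} obtained nearly minimax rates for all $\beta$ on $[0,1]$ with a different family of beta mixtures. None of these results allows mass on the boundary.

\section{Illustrations}\label{s:ill}

In the following examples, all degrees have Poisson priors.

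\subsection{An independent variable}

Let $X=(U,V)\in S_2\times[0,1]$, with $U$ and $V$ independent. Suppose that $U$ equals a vertex with probability $\pi\in(0,1)$ and is uniform otherwise, and that $V$ has density $e^v/(e-1)$. Then $\Lambda=1$, so $G_0$ is subcritical and the second block is dominated. For every $\pi$, the DMBPP posterior of the distribution function of $V$ stays at a positive distance from the truth. Discarding $U$ restores consistency, by Theorem \ref{t:thr}(i).

\subsection{Diet, movement and bounded covariates}

The application of \citet{liu} has $\Delta=S_3\times S_2\times[0,1]^3$. Every block has dimension at least two, so a positive proportion of zeros in any of them gives $\Lambda\ge1$. In the subcritical case, each block whose rate $z_l/d_l$ is not the largest has a bounded degree. If zeros occur only in the movement composition $S_2$, this conclusion holds for the other two blocks at every proportion of zeros in $(0,1)$.

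\subsection{The second transition}

Let $\Delta=S_d$ with $d\ge3$. Let $G_0$ put mass $\pi\in(0,1)$ on the vertices and the rest in the interior. Then $\Phi(\gamma)=\pi d\gamma$ for $\gamma\le2/d$, and $\Phi(\gamma)=\pi d\gamma-(1-\pi)$ for $\gamma>2/d$. Comparing $\gamma=2/d$ with $\gamma=1$ gives the critical proportion $1/(d-1)$. Below it, $k$ has order $(n/\log n)^{2/d}$. Above it, $k=n^{1+o(1)}$ and the posterior densities tend to zero in Lebesgue measure.

\section{Concluding remarks}\label{s:end}

A likelihood that is finite on the boundary does not suffice for valid inference with zeros. For the DMBPP, consistency in the interior holds exactly when $\Lambda<1$, and beyond this threshold the damage can reach variables that contain no zeros. The face-adapted model avoids both problems.

Our results concern the DP with fixed precision in Definition \ref{d:prior}. The computations of \citet{liu} also truncate the DP and place a prior on $M_0$. Both changes alter the cost of a new atom, so our theorems make no claim about their numerical findings. The constants in our inconsistency results are not explicit and depend on the frequency of zeros. Finding their order, and extending the analysis to normal mixtures for zero-inflated data, are natural next steps.

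\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Notation and supporting lemmas}

Positive constants $c,C$ may change from line to line. They may depend on $\Delta$, the prior and $G_0$, but not on $n$ or $k$. The sample size is taken sufficiently large, and ``whp'' means with $G_0$-probability tending to one.

\subsection{The likelihood and the labels}

Let $s_b(\phi)$ be the dimension of $\phi$ in factor $b$. Put
\[
R_\phi=\prod_bk_b^{s_b(\phi)/2},\qquad D_{k,\phi}=\prod_b(k_b)_{s_b(\phi)}\asymp R_\phi^2,\qquad K_k(x\mid j)=D_{k,\phi(x)}P_k(j\mid x).
\]
If $j$ vanishes at all zeros of $\phi$, then $K_k(\cdot\mid j)$ is a product of Dirichlet densities on $\phi$. Otherwise it vanishes on $\phi$. Hence $\int K_k(x\mid j)\,d\nu\le C$.

Let $h_{k,w}=\sum_jw_jK_k(\cdot\mid j)$ and $Z_l=\sum_i\zeta_l(\phi(X_i))$. The likelihood factorizes as
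\begin{equation}\label{e:H}
\prod_ig_{k,w}(X_i)=H_n(k)\prod_ih_{k,w}(X_i),\qquad
H_n(k)=\prod_i\frac{D_k}{D_{k,\phi(X_i)}}=e^{O(n)}\prod_lk_l^{Z_l}.
\end{equation}
Almost surely, $H_n(k)$ depends only on $(k_l)_{l\in\cZ}$.

Given $k$, the vector $w$ is Dirichlet with parameters $\alpha_j=M_0F_0(A_{k,j})$. In factor $b$, a cell has volume between $k_b^{-s_b}/s_b!$ and $k_b^{-s_b}$, so $\alpha_j\asymp1/D_k$. For an allocation $\mathbf j=(j_1,\ldots,j_n)$ of labels to observations, let $n_j$ be the multiplicity of $j$ and $N$ the number of distinct labels. Its prior probability is the P\'olya urn probability
\[
Q_k(\mathbf j)=E\prod_iw_{j_i}=\frac{\prod_j(\alpha_j)_{n_j}}{(M_0)_n}.
\]
Put
\begin{equation}\label{e:m}
m_n(k)=\sum_{\mathbf j}Q_k(\mathbf j)\prod_iK_k(X_i\mid j_i).
\end{equation}
The posterior probability of $k$ is proportional to $p(k)H_n(k)m_n(k)$. We call the sum of these weights the \emph{evidence}. Given $k$, the posterior of $\mathbf j$ is proportional to the summand in \eqref{e:m}. Given $(k,\mathbf j)$, that of $w$ is Dirichlet with parameters $\alpha_j+n_j$. In particular,
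\begin{equation}\label{e:empty}
E_{\Pi_n}\sum_{j:\,n_j=0}w_j\le M_0/n.
\end{equation}

Let $\tau=\min_l\tau_l$ and $\cK_n=\{k:\max_lk_l\le n^{2/\tau}\}$. If $\kappa=\max_lk_l>n^{2/\tau}$, then $p(k)D_k^n\le\exp(-c\kappa^\tau+C\kappa^{\tau/2}\log\kappa)$. Therefore
\begin{equation}\label{e:out}
\sum_{k\notin\cK_n}p(k)D_k^n\le e^{-cn^2}.
\end{equation}
We have $g_{k,w}\le D_k$, and $k=(1,\ldots,1)$ contributes at least $c$ to the evidence. Thus $\Pi_n(\cK_n)\to1$. Also, $\sum_kp(k)D_k^n<\infty$ for each $n$, so posterior probabilities are continuous in the data. Note that $|\cK_n|\le n^C$, and that $|\cJ_k|$ and $D_k$ are at most $n^C$ on $\cK_n$.

For $u\ge1$, say that $x$ is \emph{$u$-far} from $j$ if $|j_a-(k_b-1)x_a|>u\sqrt{k_b}$ for some part $a$ of some factor $b$. Then
\begin{equation}\label{e:tail}
\sum_{j:\ x\text{ is $u$-far from }j}P_k(j\mid x)\le Ce^{-cu^2},\qquad
\int_{\{x\text{ is $u$-far from }j\}}K_k(x\mid j)\,d\nu\le Ce^{-cu^2}.
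\end{equation}
Both bounds follow from Hoeffding's inequality. For the second, a nondegenerate part on $\phi$ is distributed as the $(j_a+1)$th order statistic of $k_b+s_b(\phi)-1$ uniform variables.

\subsection{Lower bounds for the marginal likelihood}

\begin{lemma}\label{l:low}
The following statements hold for every $k\in\cK_n$ and every data set.
\begin{itemize}
\item[(i)] If $v$ is a probability vector with at most $T$ nonzero entries, $n'\le n$ and $a_{ij}\ge0$, then
\[
\int\prod_{i\le n'}\sum_jw_ja_{ij}\,\Pi(dw\mid k)\ge n^{-CT}\prod_{i\le n'}\sum_jv_ja_{ij}.
\]
\item[(ii)] For each face $\phi$ there is a probability vector $v^\phi$, with at most $CR_\phi$ nonzero entries, such that $h_{k,v^\phi}\ge c$ on $\phi$.
\item[(iii)] With $I=\{i:R_{\phi(X_i)}>n/\log n\}$,
\[
H_n(k)m_n(k)\ge e^{-Cn}\,n^{-|I|}\prod_{i\notin I}\prod_lk_l^{\zeta_l(\phi(X_i))}.
\]
\end{itemize}
\end{lemma}

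\begin{proof}
(i) Expand both products, and consider an allocation within the support of $v$. We have $(\alpha_j)_r\ge(\alpha_j/n)\,r!$ for $1\le r\le n$, and $(M_0)_{n'}\le n^Cn'!$. Hence
\[
Q_k(\mathbf j)\ge n^{-CT}\frac{\prod_jn_j!}{n'!}\ge n^{-CT}\prod_jv_j^{n_j},
\]
because a multinomial probability is at most one.

(ii) Consider a factor with $m=k_b-1\ge1$ and $s=s_b(\phi)$; the case $m=0$ is trivial. Given $x\in\phi$, let $a^*$ index its largest part. Put $j_a=\lfloor\sqrt{mx_a}\rfloor^2$ for $a\ne a^*$, and let $j_{a^*}$ complete the sum to $m$. At most $Ck_b^{s/2}$ vectors arise in this way. Since $0\le mx_a-j_a\le2\sqrt{mx_a}$ for $a\ne a^*$,
\[
m\,{\rm KL}(j/m,x)\le\sum_{a:\,x_a>0}\frac{(j_a-mx_a)^2}{mx_a}\le4s+4s^2.
\]
Stirling's formula gives
\[
\mult(j\mid m,x)=\mult(j\mid m,j/m)\,e^{-m{\rm KL}(j/m,x)}\ge ck_b^{-s/2}.
\]
Taking products yields a set of at most $CR_\phi$ labels such that each $x\in\phi$ has $P_k(j\mid x)\ge c/R_\phi$ for one of them. Let $v^\phi$ be uniform on this set.

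(iii) Apply (i) to the observations outside $I$, with $v$ the average of the $v^\phi$ over faces with $R_\phi\le n/\log n$. This bounds their marginal likelihood under $g$ from below by $e^{-Cn}\prod_{i\notin I}\prod_lk_l^{\zeta_l(\phi(X_i))}$. Add the remaining observations one at a time. Each has predictive density at least $D_k\min_j\alpha_j/(M_0+n)\ge c/n$.
\end{proof}

\subsection{Upper bounds for the marginal likelihood}

Write $m_n(k;N>T)$ for the part of \eqref{e:m} with $N>T$. Define $\Phi_\delta$ as in \eqref{e:Phi}, with the threshold $1$ for $r_\phi$ replaced by $1+\delta$.

\begin{lemma}\label{l:up}
Each of the following statements holds whp, simultaneously for all $k\in\cK_n$.
\begin{itemize}
\item[(i)] $m_n(k)\le e^{Cn}$, and $m_n(k;N>T)\le e^{Cn}n^{-T/2}$ for all integers $T\ge n/\log n$.
\item[(ii)] Given $A\ge1$, there are constants $t_0,\epsilon>0$ such that $m_n(k)\le t^{-An}$ whenever $t=R\log n/n$ belongs to $[t_0,n^{2\epsilon}]$.
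\item[(iii)] Given $\delta>0$, $\log\{H_n(k)m_n(k)\}\le\{\Phi_\delta(\gamma(k))+\delta\}\,n\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\int K_k(x\mid j)f(x)\,d\nu\le C$, the two quantities have expectations at most $C^n$ and $C^nQ_k(N>T)$. Under $Q_k$, the variable $N$ is dominated by a sum of independent Bernoulli variables with means $M_0/(M_0+i-1)$. Thus $Q_k(N>T)\le(C\log n/T)^T\le n^{-T/2}$. Apply Markov's inequality and a union bound over $k$ and $T\le n$.

(ii) Put $T=\lceil6An\log t/\log n\rceil$. By (i), $m_n(k;N>T)\le e^{Cn}t^{-3An}$. We show that $T$ kernels cannot cover the data.

Let $u^2=A'\log t$, with $A'$ a large multiple of $A$. Group the labels according to the values $\lfloor j_a/\sqrt{k_b}\rfloor$, $a=1,\ldots,s_b$, in all factors. There are at most $CR$ groups. The interior points that fail to be $u$-far from some label of a given group form a set of volume at most $Cu^d/R$. If $t_0$ is large, a union of at most $T$ such sets has $G_0$-probability at most $CTu^d/R\le t^{-1/2}$. The probability that this union contains $\pi_\circ n/3$ or more observations is at most $2^nt^{-\pi_\circ n/6}$.

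The number of such unions is at most $(CR/T)^T\le t^T$. Choose $\epsilon$ so small that $T\le\pi_\circ n/12$. For large $t_0$, with probability at least $1-e^{-n}$, each union contains fewer than $\pi_\circ n/3$ observations. This holds whp for all relevant $k$, and whp at least $2\pi_\circ n/3$ observations are interior. On these events, every allocation with $N\le T$ has at least $\pi_\circ n/3$ observations that are $u$-far from their labels.

By \eqref{e:tail}, the part of \eqref{e:m} over all allocations with that many far observations has expectation at most
\[
2^nC^ne^{-cu^2\pi_\circ n/3}\le e^{Cn}t^{-3An},
\]
by the choice of $A'$. Markov's inequality and a union bound now give $m_n(k)\le e^{Cn}t^{-3An}$. This is at most $t^{-An}$ for large $t_0$.

(iii) Let $u^2=A'\log n$, with $A'$ a large constant. Let $k_b^-$ be the largest power of two not exceeding $k_b$. Call two points \emph{neighbors} if, in each factor $b$, all their parts differ by at most $4u/\sqrt{k_b^-}$. Two points that are not $u$-far from a common label are neighbors.

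Conditioning on $X_2$ shows that the probability that $X_1$ lies in $\phi$ and is a neighbor of $X_2$ is at most $Cu^d/R_\phi$. If $R_\phi>n^{1+\delta}$, the expected number of observations in $\phi$ with a neighbor in the sample is therefore at most $Cu^dn^{1-\delta}$. There are only $O((\log n)^L)$ vectors $k^-$. Thus, whp, these numbers are at most $n^{1-\delta/2}$ for all such $k$ and $\phi$.

Let $I$ index the observations that have no neighbor and lie in faces with $R_\phi>n^{1+\delta}$. Consider an allocation with $W$ far observations. If $i\in I$ is not far from its label, every other observation with that label is far. Hence at most $2W$ members of $I$ share their label with another observation. Run the urn first on $I^c$ and then on $I$. With $\bar\alpha=\max_j\alpha_j$, we get
\[
Q_k(\mathbf j)\le Q_k(\mathbf j_{I^c})\,\frac{(M_0)_{n-|I|}}{(M_0)_n}\,\bar\alpha^{|I|}(1+n/\bar\alpha)^{2W}
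\le Q_k(\mathbf j_{I^c})\,(C\bar\alpha/n)^{|I|}\,n^{C_1W},
\]
where $C_1$ does not depend on $A'$.

Let $\omega(x,j)=n^{C_1}$ if $x$ is $u$-far from $j$, and $\omega(x,j)=1$ otherwise. For large $A'$, \eqref{e:tail} gives $\sum_j\omega(x,j)P_k(j\mid x)\le2$ and $\int\omega(x,j)K_k(x\mid j)\,d\nu\le C$. Sum over the labels in $I$ and use $\bar\alpha D_k\le C$ to obtain
\[
H_n(k)m_n(k)\le e^{Cn}n^{-|I|}\Big\{\prod_{i\notin I}\prod_lk_l^{\zeta_l(\phi(X_i))}\Big\}
\sum_{\mathbf j_{I^c}}Q_k(\mathbf j_{I^c})\prod_{i\notin I}\omega(X_i,j_i)K_k(X_i\mid j_i).
\]
For a deterministic set $I$, the last sum has expectation at most $C^n$. Whp it is at most $e^{Cn}$ for all $2^n$ sets and all $k\in\cK_n$. Finally, $\gamma(k)$ is bounded on $\cK_n$, and the sample proportion of each face tends to $\pi_\phi$. Taking logarithms proves the claim.
\end{proof}

\subsection{Sparse mixtures oscillate}

\begin{lemma}\label{l:rip}
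Let $O\subset\Delta^\circ$ be open with $G_0(O)>0$, and let $A<\infty$. There is $\epsilon>0$ such that $\int_O|g_{k,w}-f|\,dx\ge\epsilon$ whenever $R\ge1/\epsilon$ and $w$ is a nonnegative vector with sum at most one and at most $AR$ nonzero entries.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such mixtures with $R\to\infty$ and $\int_O|g-f|\,dx\to0$. Along a subsequence, each $k_l$ is constant or diverges. By Fubini's theorem, along a further subsequence, we can fix the coordinates of the blocks with constant degree so that convergence holds on the corresponding slice of $O$, and $f$ has positive integral on it. On the slice, $g$ is a mixture with bounded total weight and $O(R)$ terms. We may therefore assume that all degrees diverge and $\sum_jw_j\le C$.

Let $\Sigma$ be the $d\times d$ diagonal matrix with entries $k_l^{-1/2}$ in block $l$, so that $\det\Sigma=1/R$. Let $\theta_j\in\Delta$ have parts $j_a/(k_b-1)$, and define
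\[
\mu_x=R\sum_jw_j\,\delta_{\Sigma^{-1}(\theta_j-x)}.
\]
Choose a compact $U\subset O$ of positive volume on which $f\ge c$, and draw $x$ uniformly from $U$. A change of variables shows that
\[
\int(1+|y|)^{-d-1}\mu_x(dy)\quad\text{and}\quad\#\{\text{atoms of $\mu_x$ in the unit ball}\}
\]
have bounded expectations. By the assumed convergence and the continuity of translations in $L_1$, the expectation of $\int_{|y|\le T}|g(x+\Sigma y)-f(x)|\,dy$ tends to zero for each $T$.

By Markov's inequality and a diagonal argument, we can select points $x\in U$ along the sequence such that the first two quantities stay bounded and the last tends to zero for every $T$. Passing to a subsequence, $x\to x_\infty\in U$, $f(x)\to a>0$, and $\mu_x\to\mu$ vaguely. The measure $\mu$ is tempered, and its restriction to the open unit ball has finite support.

Let $Y_j$ have density $D_kP_k(j\mid\cdot)$, and put $\xi_j=\Sigma^{-1}(Y_j-\theta_j)$. For a continuous function $\psi$ with compact support,
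\[
\int\psi(y)g(x+\Sigma y)\,dy=R\sum_jw_j\,E\,\psi\{\Sigma^{-1}(\theta_j-x)+\xi_j\}.
\]
Whenever $\theta_j\to x_\infty$, the central limit theorem for Dirichlet distributions shows that $\xi_j$ converges to a nondegenerate centered normal law $\mathcal N$, which depends only on $x_\infty$. By \eqref{e:tail} and the bound on $\int(1+|y|)^{-d-1}\mu_x(dy)$, distant atoms contribute uniformly little to the sum. In the limit, $\mu*\mathcal N=a\,dy$. The Fourier transform of $\mathcal N$ is smooth and has no zeros, so $\mu=a\,dy$. This contradicts the finite support of $\mu$ in the unit ball.
\end{proof}

\subsection{A testing bound}

The next lemma is the stick-breaking sieve argument of \citet{stg}, for a finite set of kernels.

\begin{lemma}\label{l:test}
Let $q=\sum_jw_j\psi_{k,j}$, where the $\psi_{k,j}$ are nonrandom probability densities with respect to $\nu$, possibly depending on $n$. Fix $a\in(0,1/2)$. There is $c>0$ such that, for any sequence $\epsilon\in[n^{-a},1]$, whp and for all $k\in\cK_n$,
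\[
\int_{\{\|q-f\|_{L_1(\nu)}>\epsilon\}}\prod_i\frac{q(X_i)}{f(X_i)}\,\Pi(dw\mid k)\le e^{-cn\epsilon^2}.
\]
\end{lemma}

\begin{proof}
Let $T=\lfloor c_1n\epsilon^2/\log n\rfloor$. Minus the logarithm of the mass left after $T$ stick-breaking steps is gamma distributed with shape $T$ and rate $M_0$. That mass exceeds $\epsilon/16$ with probability at most $\{M_0\log(16/\epsilon)\}^T/T!\le e^{-cT\log n}$.

The remaining densities are covered by $(C|\cJ_k|/\epsilon)^T\le e^{Cc_1n\epsilon^2}$ balls of $L_1$ radius $\epsilon/4$, centered at probability densities. Suppose that a ball with center $q_1$ meets the set of integration. Every density in the ball then gives the set $\{q_1>f\}$ a probability that exceeds its $G_0$-probability by at least $\epsilon/4$. Hoeffding's inequality gives a test of $f$ against the ball with both errors at most $e^{-n\epsilon^2/32}$.

For small $c_1$, the maximum of these tests has both errors at most $e^{-n\epsilon^2/64}$. On its acceptance region, the integral has expectation at most $e^{-n\epsilon^2/64}+e^{-cT\log n}$. Markov's inequality and a union bound over $\cK_n$ finish the proof.
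\end{proof}

\section{Proofs of the results in Section \ref{s:main}}

\subsection{Proof of Theorem \ref{t:deg}}\label{p:deg}

Let $\Phi^*$ be the value of $\Phi$ on $\Gamma$. Take $\gamma^*\in\Gamma$, $\eta\in(0,1)$ and $k_l=\lceil n^{(1-\eta)\gamma_l^*}\rceil$. Then $-\log p(k)=o(n)$, and $R_\phi\le n/\log n$ whenever $r_\phi(\gamma^*)\le1$. By Lemma \ref{l:low}(iii), whp the logarithm of the evidence is at least $(\Phi^*-C\eta)\,n\log n$.

Degrees $k\in\cK_n$ with $\gamma_l(k)>1/\tau_l+\delta$ for some $l$ have $\log p(k)\le-cn^{1+\tau\delta}$ and likelihood at most $n^{Cn}$. They are therefore negligible for each $\delta>0$.

The map $(\gamma,\delta)\mapsto\Phi_\delta(\gamma)$ is upper semicontinuous. By compactness, there is $\delta>0$ such that $\Phi_\delta\le\Phi^*-3\delta$ on $\prod_l[0,1/\tau_l+\delta]\setminus U$. By Lemma \ref{l:up}(iii), the corresponding degrees have total weight at most $n^C\exp\{(\Phi^*-2\delta)n\log n\}$. It remains to choose $\eta$ with $C\eta<\delta$. \qed

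\subsection{Proofs of Theorem \ref{t:phase} and Corollary \ref{c:weak}}\label{p:phase}

Theorem \ref{t:deg} cannot distinguish bounded degrees from degrees of size $n^{o(1)}$. For this we compare log-weights to within $O(n)$.

\begin{lemma}\label{l:gap}
If $\Lambda\ge1$, there are $\epsilon,C>0$ such that, with posterior probability tending to one, either $R>n^{1+\epsilon}$ or
\[
\frac{n}{C\log n}\le R\le\frac{Cn}{\log n},\qquad N\le\frac{Cn}{\log n},\qquad k_l\le C\ \text{ for every dominated }l.
\]
\end{lemma}

\begin{proof}
Put $\ell=\log(n/\log n)$ and $\bar y_l=\tau_l^{-1}\log\{n/(\log n)^{\sigma_l}\}$. Since $\sigma_l\le1$, we have $\bar y_l\ge\ell/\tau_l$. Consider the linear program
\[
J_n=\max_{y\in\mathcal Y}\sum_lZ_ly_l,\qquad
\mathcal Y=\Big\{y:\ 0\le y_l\le\bar y_l,\ \ \tfrac12\sum_ld_ly_l\le\ell\Big\}.
\]
If $y^*$ is a maximizer, the degrees $k_l=\lfloor e^{y_l^*}\rfloor$ satisfy $p(k)\ge e^{-Cn}$ and $R\le n/\log n$. By Lemma \ref{l:low}(iii), the evidence is at least $e^{J_n-Cn}$.

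For $k\in\cK_n$, let $y_l=\log k_l$, and measure the violation of the constraints by
\[
V(k)=(\log R-\ell)_++\sum_l(y_l-\bar y_l)_+.
\]
Truncate each $y_l$ at $\bar y_l$, and then lower the coordinates until the last constraint holds. This gives $y'\in\mathcal Y$ with $\|y-y'\|_1\le2V(k)$. As $Z_l\le dn$, it follows that $\sum_lZ_ly_l\le J_n+2dnV(k)$.

Apply Lemma \ref{l:up}(ii) with $A=2d+1$, and let $\epsilon$ be the resulting constant. By (A3), $-\log p_l(k_l)\ge cn\,e^{\tau_l(y_l-\bar y_l)}$ for $y_l\ge\bar y_l$. Together with Lemma \ref{l:up}(i), this shows that whp, for all $k\in\cK_n$ with $R\le n^{1+\epsilon}$,
\[
\log\{p(k)H_n(k)m_n(k)\}\le\sum_lZ_ly_l+Cn-AnV(k)\le J_n+Cn-nV(k).
\]
Compare this bound with the evidence. Apart from a set of vanishing posterior probability, $R\le n^{1+\epsilon}$ implies
\begin{equation}\label{e:near}
V(k)\le C,\qquad\|y-y'\|_1\le C,\qquad\sum_lZ_ly_l'\ge J_n-Cn.
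\end{equation}
In particular, $R\le Cn/\log n$. For these degrees, the allocations with $N>T$ have total weight at most $e^{J_n+Cn}n^{-T/2}$, by Lemma \ref{l:up}(i). Taking $T$ to be a large multiple of $n/\log n$ gives the bound on $N$.

The other two bounds follow from an exchange argument. Regard $d_my_m'/2$ as the share of the budget $\ell$ spent on block $m$. One unit spent there adds $2Z_m/d_m$ to the objective, and $Z_m/n\to z_m$. Any set $\mathcal A$ of blocks with $\sum_{m\in\mathcal A}d_m/(2\tau_m)\ge1$ satisfies $\sum_{m\in\mathcal A}d_m\bar y_m/2\ge\ell$, so it can absorb the whole budget.

First take $\mathcal A=\cZ$. Spending the unused budget $s=\ell-\frac12\sum_md_my_m'$ on $\mathcal A$ raises the objective by at least $cns$. By \eqref{e:near}, $s\le C$, and hence $R\ge cn/\log n$. Next, for a dominated block $l$, take $\mathcal A=\{m:z_m/d_m>z_l/d_l\}$. Moving the whole share of block $l$ to $\mathcal A$ raises the objective by at least $cny_l'$. Thus $y_l'\le C$, and $k_l$ is bounded.
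\end{proof}

\begin{proof}[Proof of Theorem \ref{t:phase}]
Note that $R=n^{r_\circ(\gamma(k))}$. In the subcritical case, Theorem \ref{t:deg} excludes $R>n^{1+\epsilon}$, and Lemma \ref{l:gap} gives (i).

In the supercritical case, compactness of $\Gamma$ and Theorem \ref{t:deg} give $\Pi_n(R\ge n^{1+\eta})\to1$ for some $\eta>0$. Take $u=\log n$. The points that fail to be $u$-far from some occupied label form a set of volume at most $Cnu^d/R\to0$. By \eqref{e:empty} and \eqref{e:tail}, the integral of $g$ outside this set tends to zero in posterior probability. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:weak}]
The marginal $G^l$ has a Bernstein density with degree $k_l$. Those with $k_l\le C$ form a weakly compact set that does not contain $G_0^l$. Let $3\epsilon$ be its distance from $G_0^l$. Part (i) follows.

For (ii), Bernstein densities are weakly dense among the distributions on $\Delta$, because a kernel approaches any given point mass as the degrees grow. For fixed $n$, $\Pi_n(k_l\le C)$ is a bounded continuous function of the data. We can therefore choose $G_n$ with a Bernstein density such that $\rho(G_n^l,G_0^l)<\epsilon$ and the expectations of this function under $G_n$ and $G_0$ differ by at most $1/n$.
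\end{proof}

\subsection{Proof of Theorem \ref{t:thr}}\label{p:thr}

Suppose first that $\Lambda\ge1$. In both alternatives of Lemma \ref{l:gap}, $R\to\infty$ and $N\le CR$. By \eqref{e:empty}, deleting the unoccupied labels changes $g$ by a vanishing amount in $L_1$. Lemma \ref{l:rip} then proves (ii).

Now suppose that $\Lambda<1$. By \eqref{e:Phi2} and Theorem \ref{t:deg}, for some $\eta\in(0,1/2)$ the posterior concentrates on
\[
\cK_n'=\Big\{k\in\cK_n:\ k_l\ge n^{2\eta}\text{ for }l\in\cZ,\ \ \prod_{l\in\cZ}k_l^{d_l/2}\le n^{1-2\eta}\Big\}.
\]

\emph{Step 1: comparison with a probability density.} For a label $j$, let $\phi_j$ be the face whose zeros are the parts $a$ in the blocks of $\cZ$ with $j_a=0$. Then
\[
q(x)=\sum_jw_jK_k(x\mid j)\,1\{x\in\phi_j\}
\]
is a probability density with respect to $\nu$. Suppose that $x$ has no zeros outside the blocks of $\cZ$. A label contributes to $h_{k,w}(x)-q(x)$ only if $j_a=0<x_a$ for some part $a$ in these blocks. Under $P_k(\cdot\mid x)$, the event $j_a=0$ has probability $(1-x_a)^{k_b-1}$. If all nonzero parts of $x$ exceed $n^{-\eta}$, it follows that
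\begin{equation}\label{e:hq}
0\le h_{k,w}(x)-q(x)\le n^Ce^{-n^\eta/2}\le1/n.
\end{equation}
Only $O_P(n^{1-\eta})$ observations have a smaller nonzero part, and $h_{k,w}\le n^C$ everywhere. Put $\bar q=(q+1/n)/\{1+\nu(\Delta)/n\}$. Whp, uniformly in $k\in\cK_n'$ and $w$,
\[
\prod_ih_{k,w}(X_i)\le e^{o(n)}\prod_i\bar q(X_i).
\]
Lemma \ref{l:test} applies to $\bar q$. For fixed $\epsilon\in(0,1)$, whp and for all $k\in\cK_n'$,
\begin{equation}\label{e:num}
\int_{\{\|\bar q-f\|_{L_1(\nu)}>\epsilon\}}\prod_ih_{k,w}(X_i)\,\Pi(dw\mid k)\le e^{-cn\epsilon^2}\prod_if(X_i).
\end{equation}

\emph{Step 2: a competing vector of degrees.} For $k\in\cK_n'$, let $k'$ agree with $k$ on $\cZ$ and equal a constant $k_*$ elsewhere. We claim that for each $\delta>0$ there is $k_*$ such that, whp and for all $k\in\cK_n'$,
\begin{equation}\label{e:den}
m_n(k')\ge e^{-6\delta n}\prod_if(X_i).
\end{equation}
Choose a probability density $\tilde f$ with $\int f\log(f/\tilde f)\,d\nu<\delta$ whose restriction to each face $\phi$ extends to a positive continuous function $\tilde f_\phi$ on its closure. To obtain one, add a small constant to $f$, approximate almost everywhere by continuous functions with the same bounds, and normalize.

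Let $\theta_j$ have parts $j_a/(k_b'-1)$. Let $v^*_j$ be proportional to $\sum_\phi\tilde f_\phi(\theta_j)/D_{k',\phi}$, the sum being over the faces whose closure contains $\theta_j$. The Bernstein polynomial of $\tilde f_\phi$ converges uniformly as all degrees diverge. The normalizing constant of $v^*$ is the sum of the integrals of these polynomials, so it tends to one. Hence $h_{k',v^*}\ge e^{-\delta}\tilde f$ for large $k_*$ and $n$.

Let $\hat v$ be the empirical distribution of $T=\lceil n^{1-\eta}\rceil$ independent draws from $v^*$. Fix $\vartheta>0$. If all nonzero parts of $x$ exceed $\vartheta$, Stirling's formula gives $\max_jP_{k'}(j\mid x)\le C_\vartheta/R_{\phi(x)}$, and so $\max_jK_{k'}(x\mid j)=O(n^{1-2\eta})$. By Chebyshev's inequality, $h_{k',\hat v}(x)<e^{-2\delta}\tilde f(x)$ has probability $O(n^{-\eta})$, uniformly in such $x$ and in $k$. Given the data, we can thus fix a realization of $\hat v$ for which this inequality holds at only $o(n)$ of those observations. Whp, at most $C\vartheta n$ observations have a nonzero part that is at most $\vartheta$.

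Let $\bar v$ be the average of the vectors $v^\phi$ in Lemma \ref{l:low}(ii), and put $v=e^{-\delta}\hat v+(1-e^{-\delta})\bar v$. Then $h_{k',v}\ge c_\delta\tilde f$ everywhere, and $h_{k',v}\ge e^{-3\delta}\tilde f$ at all but $C\vartheta n+o(n)$ observations. For small $\vartheta$, we get $\prod_ih_{k',v}(X_i)\ge e^{-4\delta n}\prod_i\tilde f(X_i)$. The vector $v$ has $O(n^{1-\eta})$ nonzero entries. Lemma \ref{l:low}(i) and the law of large numbers now give \eqref{e:den}.

\emph{Step 3: conclusion.} We have $H_n(k')=H_n(k)$, and $p(k)/p(k')$ is bounded. For each $k\in\cK_n'$, bound the evidence from below by the weight of $k'$. Combining \eqref{e:num} and \eqref{e:den}, with $\delta$ small, and summing over $k$ shows that $\|q-f\|_{L_1(\nu)}\to0$ in posterior probability.

On $\Delta^\circ$ we have $g=h_{k,w}$, so \eqref{e:hq} gives consistency in the interior. The $j$th components of $g\,dx$ and $q\,d\nu$ are product measures with the same factors outside $\cZ$. In the blocks of $\cZ$, both lie at mean distance $O(n^{-\eta})$ from the point with parts $j_a/(k_b-1)$, by \eqref{e:tail}. The Wasserstein distance between the two mixtures is therefore $O(n^{-\eta})$, and weak consistency follows. \qed

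\section{Proof of Theorem \ref{t:fix}}\label{p:fix}

\subsection{An approximation lemma}

The first half of the next proof uses the iterated Bernstein operators of \citet{mic}. On the interval, approximation of this order with nonnegative coefficients goes back to \citet{lor}, and \citet{rou} used a similar correction of the mixing density. The second half is a Fourier version of the moment matching of \citet{gv}.

\begin{lemma}\label{l:app}
Let $S$ be a product of simplices of total dimension $s\ge1$, and let $f\ge c>0$ be the restriction to $S$ of a $\beta$-H\"older function. Let $P(j\mid x)=\prod_b\mult(j_b\mid m_b,x_b)$, where $\kappa/2\le m_b\le\kappa$. For large $\kappa$, there are $a_j\ge0$, at most $C(\kappa\log\kappa)^{s/2}$ of them nonzero, such that
\[
\Big\|\sum_ja_jP(j\mid\cdot)-f\Big\|_\infty\le C\kappa^{-\beta/2}.
\]
\end{lemma}

\begin{proof}
Let $B\psi(x)=\sum_j\psi(j/m)P(j\mid x)$, where $j/m=(j_b/m_b)_b$. For a fixed multi-index $\alpha$, differentiate and write the resulting forward differences as integrals of derivatives. This gives
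\[
\partial^\alpha B\psi(x)=\{1+O(1/\kappa)\}\,E\,\partial^\alpha\psi(Y),\qquad Y_b=(J_b+U_b)/m_b.
\]
Here $J_b$ is multinomial with parameters $(m_b-|\alpha_b|,x_b)$, and coordinate $a$ of $U_b$ is a sum of $\alpha_a$ independent uniform variables on $[0,1]$. We have $Y\in S$, $|EY-x|\le C/\kappa$ and $E|Y-x|^2\le C/\kappa$. Taylor's formula yields $\|(I-B)\psi\|_{C^r}\le C_r\kappa^{-1}\|\psi\|_{C^{r+2}}$ for each $r$. Hence
\[
\|(I-B)^r\psi\|_\infty\le\min\big\{2^r\|\psi\|_\infty,\ C_r\kappa^{-r}\|\psi\|_{C^{2r}}\big\}.
\]
Fix an integer $r>\beta/2$. Convolution with a smooth kernel of high order and bandwidth $\kappa^{-1/2}$ gives $f=f_1+f_2$, with $\|f_1\|_\infty\le C\kappa^{-\beta/2}$ and $\|f_2\|_{C^{2r}}\le C\kappa^{r-\beta/2}$. Thus $\psi=\sum_{i=0}^{r-1}(I-B)^if$ satisfies
\[
\|B\psi-f\|_\infty=\|(I-B)^rf\|_\infty\le C\kappa^{-\beta/2}.
\]
Also $\|\psi-f\|_\infty\le2^r\|Bf-f\|_\infty\to0$. The coefficients $\psi(j/m)$ are therefore positive, and their sum is at most $C\kappa^s$.

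It remains to reduce the number of terms. Parametrize each factor by $x_a=u_a\prod_{1\le a'<a}(1-u_{a'})$, with $u_a=\sin^2(t_a/2)$. Then $P(j\mid x(t))$ is a $2\pi$-periodic trigonometric polynomial in $t\in\mathbb R^s$. For complex $t$, we have $|u_a|+|1-u_a|=\cosh({\rm Im}\,t_a)$. The moduli of the parts in a factor thus sum to at most $\prod_a\cosh({\rm Im}\,t_a)$, and the multinomial theorem gives
\[
|P(j\mid x(t))|\le\exp(\kappa|{\rm Im}\,t|^2/2).
\]
Shifting the contour shows that the Fourier coefficient at $\xi\in\mathbb Z^s$ has modulus at most $e^{-|\xi|^2/(2\kappa)}$.

By Carath\'eodory's theorem, there is a nonnegative combination of at most $C_A(\kappa\log\kappa)^{s/2}$ basis polynomials that has the same sum of coefficients as $B\psi$, and the same Fourier coefficients for $|\xi|\le A\sqrt{\kappa\log\kappa}$. It differs from $B\psi$ by at most $C\kappa^{3s/2-A^2/4}$, uniformly on $S$. Take $A$ large.
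\end{proof}

\subsection{Consistency and the rate}

The labels that contribute to $g^*$ on a face $\phi$ are those with exactly the zeros of $\phi$. Their kernels are positive multiples of the Bernstein basis polynomials on $\phi$ with $m_b=k_b-2-s_b(\phi)$, and all these polynomials occur. Different faces use disjoint sets of labels, so we may approximate $f$ one face at a time. All kernels are bounded by $D_k$. Also, $\prod_if(X_i)\ge e^{-Cn}$ whp, since $f$ is bounded and $\nu$ is finite.

(i) Fix $\delta>0$, and take $\tilde f$ as in Step 2 of Section \ref{p:thr}. By uniform convergence of Bernstein polynomials, there are a fixed $k$ and a probability vector $v$ with $g^*_{k,v}\ge e^{-\delta}\tilde f$. By Lemma \ref{l:low}(i), whp the evidence is at least $e^{-3\delta n}\prod_if(X_i)$. The degrees outside $\cK_n$ are negligible by \eqref{e:out}. Lemma \ref{l:test} proves the claim when $\delta$ is small.

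(ii) Take all $k_l$ equal to $\kappa=\lceil\epsilon_n^{-2/\beta}\rceil$. Since $\tau_l\le d/2$, we have $k\in\cK_n$ and
\[
-\log p(k)\le C\kappa^{d/2}\log\kappa\le Cn\epsilon_n^2.
\]
Apply Lemma \ref{l:app} on each face of positive dimension where $f>0$, match the masses of the vertices, and normalize. This gives a probability vector $v$ with at most $T=C(\kappa\log\kappa)^{d/2}$ nonzero entries. Its density $g^*_{k,v}$ vanishes where $f$ does, and $|g^*_{k,v}/f-1|\le C\epsilon_n$ elsewhere.

It follows that $\log(g^*_{k,v}/f)(X_1)$ has mean at least $-C\epsilon_n^2$ and variance at most $C\epsilon_n^2$. Moreover, $T\log n\le Cn\epsilon_n^2$. By Chebyshev's inequality and Lemma \ref{l:low}(i), whp the evidence is at least $e^{-Cn\epsilon_n^2}\prod_if(X_i)$. Apply \eqref{e:out}, and Lemma \ref{l:test} with $a=\beta/(2\beta+d)$ and $\epsilon=A\epsilon_n$. Whp,
\[
\Pi_n^*\big(\|g^*-f\|_{L_1(\nu)}>A\epsilon_n\big)\le e^{(C-cA^2)n\epsilon_n^2}+e^{Cn-cn^2},
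\]
which tends to zero for large $A$. \qed

\end{document}
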